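\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\du}{\,\mathrm{d}u}

\title{One Threshold at a Time:\\
A Short Proof for Discrete Integration by Hashing and Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{WISH} algorithm of Ermon, Gomes, Sabharwal, and Selman approximates a sum of $2^n$ non-negative weights within a factor of 16 by maximizing the weight under random parity constraints. We give a short proof of this guarantee. The proof bounds the expected error at a single weight threshold, integrates over the threshold, and applies Markov's inequality. It needs no quantiles, no Chernoff bound, and no union bound over the levels of the algorithm. It also gives more: with $T\ge3$ trials per level, the failure probability is at most $e^{-T/20}$ in every dimension. Thus $O(n\ln 1/\delta)$ optimization queries suffice for failure probability $\delta$, in place of $\Theta(n\ln n\ln 1/\delta)$.
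\end{abstract}

\section{Introduction}

Many quantities in statistics, physics, and machine learning are sums with exponentially many terms. The partition function of a graphical model is the standard example. Finding the largest term of such a sum is often far easier in practice than adding up all the terms. Ermon, Gomes, Sabharwal, and Selman~\cite{wish} showed that the second task reduces approximately to the first. Their algorithm, \texttt{WISH}, solves $\Theta(n\ln n\ln 1/\delta)$ maximization problems under random parity constraints and returns a 16-approximation of a sum over $\{0,1\}^n$ with probability at least $1-\delta$.

Their proof sorts the weights and singles out the $2^i$-th largest for each $i$. Chebyshev's and Chernoff's inequalities place the value computed at each level of the algorithm between two of these quantiles, and a union bound makes this hold at all levels at once. The true sum is then enclosed between two sums of quantiles and the output between two others. A separate computation with shifted indices compares the outer two.

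We show that the quantiles can be left out. The key idea is that the true sum and the output are both integrals over a weight threshold, and at a fixed threshold the algorithm only tests whether a fixed set meets a random bucket. The expected error of these tests is a small multiple of the size of the set. Such a bound can be integrated, so we never need the levels to be correct simultaneously. This shortens the proof and removes the factor $\ln n$ from the number of queries needed. The algorithm itself is unchanged. We assume only that it runs at least three trials per level, and we show that the statement in~\cite{wish} fails without this proviso.

Our work is closest to~\cite{wish} itself, which uses the threshold integral to motivate the algorithm and estimates its integrand in a separate theorem. The same integral underlies the dual algorithms of de Colnet and Meel~\cite{dual}. The later analyses of Ermon et al.~\cite{codes}, Maity et al.~\cite{grid}, and Ding et al.~\cite{ada} keep the quantiles and the union bound. The first two bound overestimates with a first moment, as we do. Achlioptas and Jiang~\cite{aj} obtain guarantees for other families of random subsets. Our individual tools are all standard. The two moment estimates are classical in counting by hashing~\cite{vv,ams}, and the fact that a median of three tames heavy tails has been used for sketches by Larsen et al.~\cite{lpt}. Our contribution is to integrate the \emph{expected error} over thresholds. We have not seen this argument, or the resulting dimension-free bound, in earlier work on \texttt{WISH}.

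\section{Problem Statement and Assumptions}

Each \textbf{configuration} $\sigma\in\Sigma=\{0,1\}^n$ has a weight $w(\sigma)\ge0$, and the goal is to estimate
\[
W=\sum_{\sigma\in\Sigma}w(\sigma).
\]
As in~\cite[Section 5.3]{wish}, a number $\hW$ is a \textbf{$\kappa$-approximation} of $W$ if $W/\kappa\le\hW\le\kappa W$.

\textbf{Assumption:} Given a binary matrix $A$ and vector $b$, an oracle returns the largest weight of a solution of $A\sigma=b \bmod 2$, or $0$ if there is no solution. A call to the oracle is a \textbf{MAP query}.

\section{Preliminaries}

Draw $A\in\{0,1\}^{i\times n}$ and $b\in\{0,1\}^i$ uniformly and independently, and say that $\sigma$ \textbf{survives} if $A\sigma=b\bmod 2$. When $i=0$, everything survives. We need one standard fact about this experiment, which is proved in the Appendix.

\begin{proposition}\label{prop:hit}
Let $S\subseteq\Sigma$ be non-empty and let $\mu=|S|/2^i$. Then
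\[
\frac{\mu}{1+\mu}\le\Pr[\text{some element of $S$ survives}]\le\mu .
\]
\end{proposition}

\section{The \texttt{WISH} Algorithm}

Algorithm~\ref{algo} restates \texttt{WISH} with the number of trials $T$ as a parameter. For even $T$, the median may be any value between the two middle ones. Given $0<\delta<1$ and a constant $0<\alpha\le0.0042$, the choice made in~\cite{wish} is
\begin{equation}\label{eq:T}
T=\left\lceil\frac{\ln(1/\delta)}{\alpha}\ln n\right\rceil .
\end{equation}

\begin{algorithm}[ht]
\caption{\texttt{WISH}$(w,n,T)$, from~\cite{wish}}
\label{algo}
\begin{algorithmic}
\FOR{each level $i=0,\dots,n$}
\FOR{each trial $t=1,\dots,T$}
\STATE Draw fresh uniform $A\in\{0,1\}^{i\times n}$ and $b\in\{0,1\}^i$
\STATE $w_i^t\leftarrow$ the largest weight of a survivor, or $0$ if there is none
\ENDFOR
\STATE $M_i\leftarrow$ the median of $w_i^1,\dots,w_i^T$
\ENDFOR
\STATE Return $\hW=\sum_{i=0}^n c_iM_i$, where $c_0=1$ and $c_i=2^{i-1}$ for $i\ge1$
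\end{algorithmic}
\end{algorithm}

To see why the algorithm should work, let $G(u)$ be the number of configurations of weight at least $u$. Throughout, the threshold $u$ and all integrals over it range over $(0,\max_\sigma w(\sigma)]$, so that $1\le G(u)\le2^n$. Applying $x=\int 1_{\{x\ge u\}}\du$ to each weight and each median gives
\begin{equation}\label{eq:layers}
W=\int G(u)\du,\qquad \hW=\int\sum_{i=0}^n c_i\,1_{\{M_i\ge u\}}\du .
\end{equation}
By Proposition~\ref{prop:hit}, we expect $M_i\ge u$ to hold roughly until $2^i$ reaches $G(u)$. Since
\begin{equation}\label{eq:sum}
c_0+c_1+\dots+c_j=2^j ,
\end{equation}
the two integrands in~\eqref{eq:layers} should be of the same order.

\section{Analysis}

\subsection{Estimating the Total Weight}

The second part of the following theorem is the main result of~\cite{wish}, stated there as Theorem 1.

\begin{theorem}\label{thm:main}
Suppose that $T\ge3$. Then Algorithm~\ref{algo} outputs a 16-approximation of $W$ with probability at least $1-e^{-T/20}$. In particular, if $T$ is given by~\eqref{eq:T}, the algorithm makes $\Theta(n\ln n\ln1/\delta)$ MAP queries and outputs a 16-approximation with probability at least $1-\delta$.
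\end{theorem}

We use one lemma, which carries Proposition~\ref{prop:hit} over from a single trial to the median. Its short proof is in the Appendix.

\begin{lemma}\label{lem:median}
Let $m=\lceil T/2\rceil$. For every threshold $u$ and level $i$:
\begin{enumerate}
\item[(a)] $\Pr[M_i\ge u]\le\frac12\,(4G(u)/2^i)^m$;
\item[(b)] $\Pr[M_i<u]\le\frac12\,(4/5)^m$, provided that $i=0$ or $2^i\le G(u)/4$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $W=0$ then $\hW=0$, so assume $W>0$. Note that $m\ge2$.

\emph{Overestimation.} By~\eqref{eq:sum}, the levels with $2^i\le8G(u)$ contribute at most $8G(u)$ to the second integrand in~\eqref{eq:layers}. Hence
\[
\hW\le 8W+X,\qquad\text{where}\quad X=\int\sum_{i:\,2^i>8G(u)}c_i\,1_{\{M_i\ge u\}}\du .
\]
By Lemma~\ref{lem:median}(a), the integrand of $X$ has expectation at most
\[
G(u)\sum_{i:\,2^i>8G(u)}\left(\frac{4G(u)}{2^i}\right)^{m-1}
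\le G(u)\sum_{k\ge1}2^{-k(m-1)}\le 2^{2-m}\,G(u).
\]
So $\E X\le2^{2-m}W$, and Markov's inequality gives $\Pr[\hW>16W]\le\Pr[X>8W]\le2^{-m-1}$.

\emph{Underestimation.} Let $j(u)$ be the first level with $2^{j(u)}\ge G(u)/8$, and let $L=\int2^{j(u)}\du\ge W/8$. Keeping only the levels up to $j(u)$ in~\eqref{eq:layers} and using~\eqref{eq:sum}, we get
\[
\hW\ge L-Y,\qquad\text{where}\quad Y=\int\sum_{i\le j(u)}c_i\,1_{\{M_i<u\}}\du .
\]
Since $j(u)$ is minimal, Lemma~\ref{lem:median}(b) applies to every term. So $\E Y\le\frac12(4/5)^mL$, and Markov's inequality gives $\Pr[\hW<W/16]\le\Pr[Y>L/2]\le(4/5)^m$.

The total failure probability is therefore at most
\[
2^{-m-1}+(4/5)^m\le(9/10)^m\le e^{-T/20}.
\]
The first inequality reads $0.765\le0.81$ at $m=2$, and its left side decays faster. Finally, if $T\ge3$ is given by~\eqref{eq:T}, then $n\ge2$ and $T\ge\frac{\ln2}{0.0042}\ln(1/\delta)\ge165\ln(1/\delta)$, so $e^{-T/20}\le\delta$. The number of queries is $(n+1)T=\Theta(n\ln n\ln1/\delta)$.
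\end{proof}

\begin{remark}
By the theorem, $T=\max\{3,\lceil20\ln(1/\delta)\rceil\}$ trials per level are enough in any dimension. The proof does not use independence between different levels, and it applies to any pairwise independent family of hash functions.
\end{remark}

The next two subsections are not needed for the proof of Theorem~\ref{thm:main}.

\subsection{The Number of Trials}

The condition $T\ge3$ is not stated in~\cite{wish}, but it excludes nothing that is proved there. The union bound in that proof needs $ne^{-\alpha T}\le\delta$, which already forces $T>165$. Formula~\eqref{eq:T} gives $T\ge3$ whenever $n\ge2$ and $\delta\le0.98$, and for every fixed $\delta<1$ once $n$ is large. For $n=1$ it gives $T=0$, and the algorithm is undefined. The remaining values $T=1,2$ arise only for $\delta$ very close to 1, and there the guarantee can fail.

\begin{proposition}\label{prop:small}
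Let $T\in\{1,2\}$, with the median of two numbers taken as usual to be their mean. If the weights are $1,\frac12,\frac13,\dots,2^{-n}$, then $\Pr[\hW\le16W]=O(1/n)$.
\end{proposition}

Formula~\eqref{eq:T} produces these values of $T$ when $\delta=\exp(-\alpha T/\ln n)$. The success probability promised for this $\delta$ is $1-\delta\sim\alpha T/\ln n$, which for large $n$ exceeds the true one.

\subsection{Improving the Approximation Factor}

The cutoffs in our proof were chosen to work from $T=3$ on. For larger $T$ they can be moved closer together, with no change to the algorithm.

\begin{proposition}\label{prop:four}
If $\delta\le1/2$ and $T\ge165\ln(1/\delta)$, then Algorithm~\ref{algo} outputs a 4-approximation of $W$ with probability at least $1-\delta$. The condition on $T$ holds for the choice~\eqref{eq:T} whenever $n\ge2$.
\end{proposition}

\section{Conclusion}

We proved the approximation guarantee of \texttt{WISH} by bounding its expected error one threshold at a time. An error at any level is charged in proportion to the weight it affects, so there is no need to locate the quantiles of the weights or to make all levels succeed together. As a result, the number of trials per level can be chosen independently of the dimension.

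\begin{small}
\begin{thebibliography}{9}

\bibitem{aj}
D.~Achlioptas and P.~Jiang.
Stochastic integration via error-correcting codes.
In \emph{UAI}, 2015.

\bibitem{ams}
N.~Alon, Y.~Matias, and M.~Szegedy.
The space complexity of approximating the frequency moments.
\emph{J.~Comput.\ Syst.\ Sci.}, 58(1):137--147, 1999.

\bibitem{dual}
A.~de Colnet and K.~S. Meel.
Dual hashing-based algorithms for discrete integration.
In \emph{CP}, 2019.

\bibitem{ada}
F.~Ding, H.~Wang, A.~Sabharwal, and Y.~Xue.
Towards efficient discrete integration via adaptive quantile queries.
In \emph{ECAI}, 2020. arXiv:1910.05811.

\bibitem{wish}
S.~Ermon, C.~P. Gomes, A.~Sabharwal, and B.~Selman.
Taming the curse of dimensionality: Discrete integration by hashing and optimization.
In \emph{ICML}, 2013. We refer throughout to the February 2013 version, arXiv:1302.6677.

\bibitem{codes}
S.~Ermon, C.~P. Gomes, A.~Sabharwal, and B.~Selman.
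Optimization with parity constraints: From binary codes to discrete integration.
In \emph{UAI}, 2013. arXiv:1309.6827.

\bibitem{lpt}
K.~G. Larsen, R.~Pagh, and J.~T\v{e}tek.
CountSketches, feature hashing and the median of three.
In \emph{ICML}, 2021.

\bibitem{grid}
R.~K. Maity, A.~Mazumdar, and S.~Pal.
High dimensional discrete integration over the hypergrid.
In \emph{UAI}, 2020. arXiv:1806.11542.

\bibitem{vv}
L.~G. Valiant and V.~V. Vazirani.
NP is as easy as detecting unique solutions.
\emph{Theoret.\ Comput.\ Sci.}, 47:85--93, 1986.

\end{thebibliography}
\end{small}

\appendix
\section{Appendix: Proofs}

The first two proofs complete the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:hit}]
Each $\sigma$ survives with probability $2^{-i}$, because $b$ is uniform. Distinct $\sigma$ and $\tau$ both survive exactly when $A(\sigma-\tau)=0$ and $b=A\sigma$ modulo 2. This has probability $4^{-i}$, because $A(\sigma-\tau)$ is uniform and $b$ is independent of $A$. The number $N$ of survivors in $S$ thus satisfies $\E N=\mu$ and $\E N^2\le\mu+\mu^2$. By the Cauchy--Schwarz and Markov inequalities, $(\E N)^2/\E N^2\le\Pr[N\ge1]\le\E N$.
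\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:median}]
If $M_i\ge u$, then $w_i^t\ge u$ in at least $m$ trials, and likewise with $<$ in place of $\ge$. An event of probability at most $p$ occurs in at least $m$ of $T$ independent trials with probability at most
\[
\binom Tm p^m\le2^{T-1}p^m\le\tfrac12(4p)^m .
\]
Now $w_i^t\ge u$ exactly when one of the $G(u)$ configurations of weight at least $u$ survives. By Proposition~\ref{prop:hit} with $\mu=G(u)/2^i$, we may take $p=\mu$ in (a), and $p=1/5$ in (b) when $\mu\ge4$. When $i=0$, everything survives and $M_0<u$ is impossible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Let $K=e^{600}$, and let $n$ be so large that $2^{n/2}\ge K$. For $n/2<i\le n$ put $Z_i=\min\{2^iw_i^1,K\}$, and let $Z$ be the sum of these independent variables. Since $M_i\ge w_i^1/2$, we have $\hW\ge Z/4$.

For $1\le s\le K$ we have $G(s/2^i)=\lfloor2^i/s\rfloor\ge2^i/(2s)$. Proposition~\ref{prop:hit} then gives $\Pr[Z_i\ge s]\ge1/(2s+1)\ge1/(3s)$, and integrating over $s$ gives $\E Z_i\ge\frac13\ln K=200$. So $\E Z\ge100n$, while $\mathrm{Var}\,Z\le K^2n$. As $W\le1+n\ln2\le n$, Chebyshev's inequality yields
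\[
\Pr[\hW\le16W]\le\Pr[Z\le64n]\le\frac{K^2n}{(36n)^2}=O(1/n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
An event of probability at most $p\le1/2$ occurs in at least half of $T$ independent trials with probability at most $(4p(1-p))^{T/2}$. Indeed, there are at most $2^T$ such outcomes, each of probability at most $(p(1-p))^{T/2}$. We repeat the proof of Theorem~\ref{thm:main} with this bound.

Define $X$ with the cutoff $3G(u)$ in place of $8G(u)$, so that $\hW\le3W+X$. The levels in $X$ have $\mu_i=G(u)/2^i<1/3$, and these $\mu_i$ sum to less than $2/3$. Since $T\ge4$,
\[
c_i\Pr[M_i\ge u]\le2^{i-1}(4\mu_i)^2(8/9)^{T/2-2}=8G(u)\,\mu_i\,(8/9)^{T/2-2}.
\]
Summing and integrating gives $\Pr[\hW>4W]\le\E X/W\le7(8/9)^{T/2}\le7e^{-T/18}$.

Define $j(u)$, $L$, and $Y$ with $G(u)/3$ in place of $G(u)/8$, so that $L\ge W/3$. For $1\le i\le j(u)$ we have $G(u)/2^i>3/2$, and hence $\Pr[w_i^t<u]\le2/5$. Level $0$ contributes nothing to $Y$. Therefore
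\[
\Pr[\hW<W/4]\le\Pr[Y>L/4]\le4(24/25)^{T/2}\le4e^{-T/50}.
\]
With $T\ge165\ln(1/\delta)$, the two bounds add up to at most $7\delta^9+4\delta^{3.3}$, which is at most $\delta$ for $\delta\le1/2$.
\end{proof}

\end{document}
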